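# THE e/h-LIMITS OF ZERO-SUM GAMES IN MIXED STRATEGIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine the epi/hypo-limits of the mixed extensions of continuous zero-sum games on compact metric spaces without isolated points. For payoffs between two given continuous functions, the limit classes are exactly those of the closed convex-concave functions that satisfy two monotonicity conditions. When the limits are unique, the limit in pure strategies fixes the limit in mixed strategies at pairs of Dirac measures, and imposes nothing else.

## INTRODUCTION

Epi/hypo-convergence, or e/h-convergence, was introduced by Attouch and Wets [1, sect. 6] to follow the saddle points of a sequence of bivariate functions. It was developed in [2] and applied to convex programming and mechanics [3]. Related notions serve for maxinf-points [4] and Nash equilibria [5], [6]. The definition requires no convexity, but the convergence theorem presupposes that the approximating functions have saddle points, and without convexity they often have none. A continuous function on a product of compact metric spaces does always have a saddle point in mixed strategies, and such points are now computed for nonconvex minimax problems [7].

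This paper asks what becomes of these mixed problems in the limit. Let $H_\nu$ be continuous on $X\times Y$, where $X$ and $Y$ are compact metric spaces without isolated points, and let
$$\hat H_\nu(p,q)=\iint H_\nu\,dp\,dq .$$
These functions are bilinear, but their e/h-limits need not be. We find all the limits under a constraint $L\le H_\nu\le U$, with $L$ and $U$ continuous. Up to the usual equivalence of saddle functions, they are the closed convex-concave functions $K$, extended homogeneously to nonnegative measures, such that
$$K-\hat L\ \text{ is nondecreasing in } p,\qquad \hat U-K\ \text{ is nondecreasing in } q .$$
The approximating games that we construct obey the very same bounds.

In section 2 we fix the terminology, and in section 3 we show that these conditions are necessary. In section 4 we build a game in which the players have prescribed guarantees. This gives sufficiency in section 5, where we also describe the pure and mixed limits jointly and treat the case without bounds.

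Section 6 draws the consequences for saddle points. For any continuous $H$, a bounded sequence can e/h-converge to $H$ while its values tend to any given number and its mixed saddle points to any given pair of non-Dirac measures. We also give a necessary and sufficient condition for a bounded sequence to have mixed limit $\hat H$. Section 7 shows that pointwise convergence of a bounded sequence forces a jointly continuous limit $K$ to be bilinear, and that the continuity of $K$ cannot be dropped.

Some of the ideas have precedents. It is known for a single discontinuous game that payoff security need not pass to the mixed extension [8], and that a uniform version does [9]. Our criterion in section 6 is of that uniform kind. The loss of bilinearity is the phenomenon familiar from games with private information, whose value is concave-convex in the priors [10]: here the coarse location of a point acts as a type, and its fine location as an action. The closest representation theorem we know is that of De Meyer, Lehrer and Rosenberg [11], who characterize the value-of-information functions of such games. Closure problems for variational convergence have been solved for minimization, for example in [12]. We know of no earlier description of the e/h-closure of the mixed extensions. The exact bounds come from recognizing the two monotonicity conditions as the source of the cut conditions of Gale [13] and Hoffman [14].

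## 2. e/h-CONVERGENCE AND MIXED STRATEGIES

Let $F_\nu$, $\nu\in N$, be real-valued functions on a product $X\times Y$ of metric spaces. The first variable is minimized and the second maximized. The letter $M$ denotes an infinite subset of $N$, and $\mu$ ranges over $M$. Following [1], the $F_\nu$ *e/h-converge* to $F$ if at every $(x,y)$:

(2.1) for all $M$ and $x_\mu\to x$ there are $y_\mu\to y$ with $\liminf F_\mu(x_\mu,y_\mu)\ge F(x,y)$;

(2.2) for all $M$ and $y_\mu\to y$ there are $x_\mu\to x$ with $\limsup F_\mu(x_\mu,y_\mu)\le F(x,y)$.

With $V$ and $W$ ranging over neighborhood bases of $x$ and $y$, put
$$F^+(x,y)=\inf_{M,\,x_\mu\to x}\ \sup_{y_\mu\to y}\ \liminf F_\mu(x_\mu,y_\mu)=\inf_W\sup_V\,\liminf_\nu\,\inf_V\sup_W F_\nu, \tag{2.3}$$
$$F^-(x,y)=\sup_{M,\,y_\mu\to y}\ \inf_{x_\mu\to x}\ \limsup F_\mu(x_\mu,y_\mu)=\sup_V\inf_W\,\limsup_\nu\,\sup_W\inf_V F_\nu. \tag{2.4}$$
The two forms agree by the standard identities, proved by a diagonal argument,
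$$\max_{y_\mu\to y}\liminf \varphi_\mu(y_\mu)=\inf_W\liminf_\mu\sup_W\varphi_\mu,\qquad \inf_{M,\,x_\mu\to x}\liminf\psi_\mu(x_\mu)=\sup_V\liminf_\nu\inf_V\psi_\nu .$$
Since the maximum is attained, the e/h-limits are exactly the functions $F$ with $F^-\le F\le F^+$.

The second forms show that $F^+$ is upper semicontinuous (u.sc.) in $y$ and that $F^-$ is lower semicontinuous (l.sc.) in $x$. A unique limit has both properties, and we call a function with both *l.sc.-u.sc.* The words "by symmetry" will refer to exchanging the variables and changing the sign.

From now on $X$ and $Y$ are compact, and $P$ and $Q$ are their sets of Borel probability measures, with the weak topology. We write $\langle w,p\rangle=\int w\,dp$, and $|p|$ for the mass of a nonnegative measure. For measures of bounded mass, weak convergence is convergence in the norm
$$\|p\|=\sum_{k\ge1}2^{-k}|\langle\varphi_k,p\rangle| ,$$
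where $\{\varphi_k\}$ is dense in the unit ball of $C(X)$; similarly on $Y$.

The $H_\nu$ will always be continuous on $X\times Y$. We denote by $H^\pm$ the functions (2.3), (2.4) for the sequence $\{H_\nu\}$, and by $K^\pm$ those for the *mixed extensions* $\{\hat H_\nu\}$ on $P\times Q$. By the minimax theorem [15], for nonempty compact convex $V\subset P$ and $W\subset Q$,
$$v_\nu(V,W):=\min_V\max_W\hat H_\nu=\max_W\min_V\hat H_\nu .$$
We write $\operatorname{val}H_\nu=v_\nu(P,Q)$.

Suppose that the $\hat H_\nu$ e/h-converge to $K$, and that saddle points $(p_\mu,q_\mu)$ of $\hat H_\mu$ tend to $(\bar p,\bar q)$. As in [1], conditions (2.1) and (2.2) give, for all $p$ and $q$,
$$K(\bar p,q)\le\liminf\operatorname{val}H_\mu\le\limsup\operatorname{val}H_\mu\le K(p,\bar q). \tag{2.5}$$
So every cluster point of mixed saddle points is a saddle point of $K$. By compactness, $\operatorname{val}H_\nu$ tends to the saddle value of $K$.

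We shall identify limits through what the players can guarantee. Let
$$\mathcal A_\nu=\{(p,u)\in P\times C(Y): \hat H_\nu(p,\delta_y)\le u(y)\ \text{for all } y\},$$
$$\mathcal B_\nu=\{(q,w)\in Q\times C(X): \hat H_\nu(\delta_x,q)\ge w(x)\ \text{for all } x\}.$$
A pair $(p,u)$ is *guaranteed* if it is the limit of a sequence $(p_\nu,u_\nu)\in\mathcal A_\nu$, $\nu\in N$. It is *purely guaranteed* if the $p_\nu$ can be taken to be Dirac measures. The same terms apply to $(q,w)$ and $\mathcal B_\nu$. Being limits inferior of sets, all these collections of pairs are closed. The guaranteed pairs of each player also form a convex set, because $\mathcal A_\nu$ and $\mathcal B_\nu$ are convex.

If $(p_\nu,u_\nu)\in\mathcal A_\nu$ tends to $(p,u)$, then $\hat H_\mu(p_\mu,q_\mu)\le\langle u_\mu,q_\mu\rangle\to\langle u,q\rangle$ whenever $q_\mu\to q$. Hence, for guaranteed pairs,
$$K^\pm(p,\cdot)\le\langle u,\cdot\rangle,\qquad K^\pm(\cdot,q)\ge\langle w,\cdot\rangle . \tag{2.6}$$
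In the same way, for purely guaranteed pairs $(\delta_x,u)$ and $(\delta_y,w)$,
$$H^\pm(x,\cdot)\le u,\qquad H^\pm(\cdot,y)\ge w . \tag{2.7}$$

## 3. PROPERTIES OF THE LIMITS

Let $\operatorname{cl}_1K$ be the l.sc. regularization of $K$ in $p$, and $\operatorname{cl}_2K$ its u.sc. regularization in $q$. As in [16, sect. 34], a bounded convex-concave $K$ is *closed* if
$$\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K,\qquad \operatorname{cl}_1\operatorname{cl}_2K=\operatorname{cl}_1K .$$
Its *class* consists of all functions between $\operatorname{cl}_1K$ and $\operatorname{cl}_2K$. If $K$ is l.sc.-u.sc., it is closed and is alone in its class.

The following facts are of the kind established in [2] and [3]. We include the short proof in our setting.

**(3.1) Proposition.** *Some subsequence of $\{\hat H_\nu\}$ e/h-converges. If the whole sequence e/h-converges, then $K^-=\operatorname{cl}_1K^+$ and $K^+=\operatorname{cl}_2K^-$, the function $K^-$ is convex in $p$, and $K^+$ is concave in $q$.*

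Take countable families of closed balls in $P$ and in $Q$ that contain a neighborhood base of every point. Along a diagonal subsequence, all the corresponding $v_\nu(V,W)$ have limits $v(V,W)\in[-\infty,\infty]$. For that subsequence,
$$K^-=\sup_V\inf_Wv\le\inf_W\sup_Vv=K^+ ,$$
which is the first assertion.

Now assume $K^-\le K^+$, and let $K^-(p,q)<c$. Given a closed ball $V$ about $p$, there is a closed ball $W$ about $q$ with $v_\nu(V,W)<c$ for large $\nu$. So there are $p_\nu\in V$ with $\hat H_\nu(p_\nu,\cdot)<c$ on $W$. If $p'\in V$ is a cluster point of the $p_\nu$, then $K^+(p',q)\le c$ by (2.3). This proves $\operatorname{cl}_1K^+\le K^-$. The reverse inequality holds because $K^-$ is l.sc. in $p$ and lies below $K^+$.

For fixed $M$ and $q_\mu\to q$, the function $p\mapsto\inf_{p_\mu\to p}\limsup\hat H_\mu(p_\mu,q_\mu)$ has a convex epigraph, as one sees by taking convex combinations of sequences. So does the supremum $K^-(\cdot,q)$ of these functions. The remaining assertions follow by symmetry. ∎

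Let $L\le U$ be continuous on $X\times Y$. Extend a real-valued $K$ to nonnegative measures by $K(sp,tq)=stK(p,q)$ for $s,t\ge0$. We say that $K$ is *monotone relative to $(L,U)$* if, whenever $0\le p'\le p$ and $0\le q'\le q$,
$$(K-\hat L)(p',q)\le(K-\hat L)(p,q),\qquad(\hat U-K)(p,q')\le(\hat U-K)(p,q). \tag{3.2}$$

Taking $p'=0$ and $q'=0$ gives $\hat L\le K\le\hat U$, but (3.2) says more. On $X=[0,1]$, the function $K(p,q)=\left|\int(2x-1)\,dp\right|\,|q|$ takes its values on $P\times Q$ in $[0,1]$. Yet comparing $p'=\delta_0$ with $p=\delta_0+\delta_1$ shows that a constant $L$ in (3.2) must satisfy $L\le-1$.

**(3.3) Proposition.** *If $L\le H_\nu\le U$ and the $\hat H_\nu$ e/h-converge, then $K^+$ is closed, convex-concave and monotone relative to $(L,U)$. Its class is the set of all the e/h-limits. Moreover,*
$$H^-(x,y)\le K^-(\delta_x,\delta_y)\le K^+(\delta_x,\delta_y)\le H^+(x,y). \tag{3.4}$$

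By (3.1), $K^+(\cdot,q)$ is the decreasing limit of the convex functions $\sup_{q'\in W}K^-(\cdot,q')$ as $W$ shrinks to $q$. So $K^+$ is convex-concave. Its closedness and the description of its class also follow from (3.1).

For (3.2) we need a splitting property: if $p_\mu\to p$ are nonnegative and $0\le p'\le p$, then there are $0\le p'_\mu\le p_\mu$ with $p'_\mu\to p'$. Indeed, approximate the density $dp'/dp$ in $L^1(p)$ by continuous functions $0\le\psi_k\le1$. Then $\psi_kp_\mu\to\psi_kp$ for each $k$, and $\psi_kp\to p'$, so a diagonal sequence will do.

Since the $H_\nu$ are uniformly bounded, the sequential formula (2.3) for $K^+$ remains valid for nonnegative measures. Given $M$ and $p_\mu\to p$, split off $p'_\mu$ as above. For every $q_\mu\to q$,
$$(\hat H_\mu-\hat L)(p'_\mu,q_\mu)\le(\hat H_\mu-\hat L)(p_\mu,q_\mu).$$
Take the limit inferior, then the supremum over $\{q_\mu\}$, then the infimum over $M$ and $\{p_\mu\}$. As $\hat L$ is continuous, this gives the first inequality of (3.2). The second is obtained in the same way from
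$$(\hat H_\mu-\hat U)(p_\mu,q_\mu)\le(\hat H_\mu-\hat U)(p_\mu,q'_\mu),$$
where $q'_\mu\to q'$ is split off from $q_\mu$.

Finally, let $x_\mu\to x$ and $q_\mu\to\delta_y$. For every neighborhood $W$ of $y$, boundedness gives
$$\hat H_\mu(\delta_{x_\mu},q_\mu)\le\sup_WH_\mu(x_\mu,\cdot)+o(1).$$
This yields the last inequality of (3.4), and the first follows by symmetry. ∎

## 4. GAMES WITH PRESCRIBED GUARANTEES

We use the following form of the feasibility theorem for flows [13], [14].

**(4.1) Lemma.** *Let $\ell\le m$ be finite real matrices and let $r_k$, $c_l$ be real numbers. Suppose that for all sets $S$ of rows and $T$ of columns,*
$$\sum_{k\in S}r_k-\sum_{l\in T}c_l\le\sum_{k\in S,\ l\notin T}m_{kl}-\sum_{k\notin S,\ l\in T}\ell_{kl}.$$
*Then some matrix $f$ with $\ell\le f\le m$ has row sums at least $r_k$ and column sums at most $c_l$.*

If there were none, separation would give vectors $\xi,\eta\ge0$ with
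$$\sum_k\xi_kr_k-\sum_l\eta_lc_l>\max_{\ell\le f\le m}\sum_{k,l}(\xi_k-\eta_l)f_{kl}=\sum_{k,l}\big[(\xi_k-\eta_l)_+m_{kl}-(\eta_l-\xi_k)_+\ell_{kl}\big].$$
Applying the hypothesis to $S=\{k:\xi_k>t\}$ and $T=\{l:\eta_l>t\}$, and integrating over $t>0$, gives the opposite inequality. ∎

Call $(p,u)\in P\times C(Y)$ and $(q,w)\in Q\times C(X)$ *admissible* if, respectively,
$$\hat L(p,\delta_y)\le u(y)\ \text{ for all } y,\qquad w(x)\le\hat U(\delta_x,q)\ \text{ for all } x .$$
Call them *compatible* if, whenever $0\le p'\le p$ and $0\le q'\le q$,
$$\langle w,p'\rangle-\langle u,q'\rangle\le\hat U(p',q-q')-\hat L(p-p',q'). \tag{4.2}$$

In sections 4 and 5, **$X$ and $Y$ have no isolated points**. We also fix finite Borel measures $\lambda$ on $X$ and $\lambda'$ on $Y$, for instance Lebesgue measure.

**(4.3) Lemma.** *Let $(p^i,u^i)$ and $(q^j,w^j)$ be finitely many admissible pairs, each pair of the first kind being compatible with each pair of the second. Let $G$ be continuous with $L\le G\le U$, and let $\varepsilon>0$. Then there are a continuous $H$ with $L\le H\le U$, and probability measures $\tilde p^i$, $\tilde q^j$ within $\varepsilon$ of $p^i$, $q^j$, such that*
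$$\hat H(\tilde p^i,\delta_y)\le u^i(y)+\varepsilon\ \text{ for all } y,\qquad\hat H(\delta_x,\tilde q^j)\ge w^j(x)-\varepsilon\ \text{ for all } x. \tag{4.4}$$
*If $p^i$ or $q^j$ is a Dirac measure, so is $\tilde p^i$ or $\tilde q^j$. Moreover, $H(x,y)=G(x,y)$ when $x$ and $y$ avoid two sets of $\lambda$- and $\lambda'$-measure at most $\varepsilon$.*

Choose $\rho>0$ so small that $L$, $U$, the $u^i$ and the $w^j$ change by at most $\varepsilon/2$ when each argument moves by at most $3\rho$. Require also that moving the mass of a probability measure by at most $3\rho$ changes it by at most $\varepsilon$ in norm. Partition $X$ and $Y$ into finitely many nonempty Borel cells $X_k$ and $Y_l$ of diameter at most $\rho$. Let $p^i_k$ and $q^j_l$ be the restrictions of $p^i$ and $q^j$ to the cells.

For each $(i,j)$, apply (4.1) with
$$\ell_{kl}=\hat L(p^i_k,q^j_l),\qquad m_{kl}=\hat U(p^i_k,q^j_l),\qquad r_k=\langle w^j,p^i_k\rangle,\qquad c_l=\langle u^i,q^j_l\rangle .$$
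Its hypothesis is (4.2) for $p'=\sum_{k\in S}p^i_k$ and $q'=\sum_{l\in T}q^j_l$. Write the resulting entries as $f_{kl}=(1-t)\ell_{kl}+t\,m_{kl}$, with $t=t^{ij}_{kl}\in[0,1]$, and put $G^{ij}_{kl}=(1-t)L+tU$. Then
$$\sum_k\hat G^{ij}_{kl}(p^i_k,q^j_l)\le\langle u^i,q^j_l\rangle,\qquad\sum_l\hat G^{ij}_{kl}(p^i_k,q^j_l)\ge\langle w^j,p^i_k\rangle . \tag{4.5}$$

Every nonempty open subset of $X$ is uncountable. So for the indices $(i,k)$ with $p^i_k\ne0$ we can choose distinct points $x_{ik}$, within $\rho$ of $X_k$, that are not atoms of $\lambda$. Surround them by disjoint balls of radius at most $\rho$ and of total $\lambda$-measure at most $\varepsilon$. Let $\alpha_{ik}:X\to[0,1]$ be continuous, equal to $1$ at $x_{ik}$ and to $0$ outside its ball. Put $\alpha_0=1-\sum\alpha_{ik}$. Choose $y_{jl}$, $\beta_{jl}$ and $\beta_0$ on $Y$ in the same way. Define
$$H=\sum_{i,k,j,l}\alpha_{ik}\beta_{jl}\,G^{ij}_{kl}+(1-\alpha_0)\beta_0\,L+\alpha_0(1-\beta_0)\,U+\alpha_0\beta_0\,G ,$$
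$$\tilde p^i=\sum_k|p^i_k|\,\delta_{x_{ik}},\qquad\tilde q^j=\sum_l|q^j_l|\,\delta_{y_{jl}} .$$
At each point, $H$ is a convex combination of numbers between $L$ and $U$. All the assertions except (4.4) are now clear.

For (4.4), observe that
$$\hat H(\tilde p^i,\delta_y)=\sum_{j,l}\beta_{jl}(y)\sum_k|p^i_k|\,G^{ij}_{kl}(x_{ik},y)+\beta_0(y)\sum_k|p^i_k|\,L(x_{ik},y).$$
By admissibility, the last sum over $k$ is at most $\hat L(p^i,\delta_y)+\varepsilon/2\le u^i(y)+\varepsilon/2$. If $\beta_{jl}(y)>0$, then $y$ is within $3\rho$ of every point of $Y_l$, and (4.5) gives
$$\sum_k|p^i_k|\,G^{ij}_{kl}(x_{ik},y)\le\frac{1}{|q^j_l|}\sum_k\hat G^{ij}_{kl}(p^i_k,q^j_l)+\frac\varepsilon2\le\frac{\langle u^i,q^j_l\rangle}{|q^j_l|}+\frac\varepsilon2\le u^i(y)+\varepsilon .$$
This proves the first half of (4.4). The second half is symmetric. ∎

## 5. THE CLOSURE OF THE MIXED EXTENSIONS

**(5.1) Theorem.** *Let $X$, $Y$ be compact metric spaces without isolated points, and let $L\le U$ be continuous. A nonempty set of functions on $P\times Q$ is the set of all e/h-limits of $\{\hat H_\nu\}$, for some continuous $H_\nu$ with $L\le H_\nu\le U$, if and only if it is the class of a closed convex-concave function that is monotone relative to $(L,U)$.*

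Necessity is (3.3). For sufficiency, let $K$ be such a function, and put
$$\mathcal A=\{(p,u):K(p,\cdot)\le\langle u,\cdot\rangle\},\qquad\mathcal B=\{(q,w):K(\cdot,q)\ge\langle w,\cdot\rangle\}.$$
By the Hahn–Banach theorem, a finite u.sc. concave function on $Q$ is the infimum of its majorants of the form $\langle u,\cdot\rangle$, $u\in C(Y)$. Hence, using symmetry as well,
$$\operatorname{cl}_2K(p,q)=\inf_{u:\,(p,u)\in\mathcal A}\langle u,q\rangle,\qquad\operatorname{cl}_1K(p,q)=\sup_{w:\,(q,w)\in\mathcal B}\langle w,p\rangle . \tag{5.2}$$

All these pairs are admissible, since $\hat L\le K\le\hat U$. They are also compatible. Indeed, for $(p,u)\in\mathcal A$, $(q,w)\in\mathcal B$, $0\le p'\le p$ and $0\le q'\le q$, the two inequalities (3.2) give
$$\begin{aligned}\langle w,p'\rangle\le K(p',q)&\le K(p',q')+\hat U(p',q-q')\\&\le K(p,q')-\hat L(p-p',q')+\hat U(p',q-q')\\&\le\langle u,q'\rangle-\hat L(p-p',q')+\hat U(p',q-q').\end{aligned}$$

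The spaces $P\times C(Y)$ and $Q\times C(X)$ are separable. Choose dense sequences in $\mathcal A$ and in $\mathcal B$, each containing a dense subset of those pairs whose measure is Dirac. Fix a continuous $G$ between $L$ and $U$. Let $H_\nu$ be given by (4.3) for the first $\nu$ terms of the two sequences, with $\varepsilon=2^{-\nu}$.

By (4.4) and closedness, every pair in $\mathcal A$ or $\mathcal B$ is guaranteed, and is purely guaranteed if its measure is Dirac. From (2.6), (2.7) and (5.2) we obtain
$$\operatorname{cl}_1K\le K^\pm\le\operatorname{cl}_2K,\qquad\operatorname{cl}_1K(\delta_x,\delta_y)\le H^\pm(x,y)\le\operatorname{cl}_2K(\delta_x,\delta_y). \tag{5.3}$$
Since $K^+$ is u.sc. in $q$, it follows that $K^+\ge\operatorname{cl}_2\operatorname{cl}_1K=\operatorname{cl}_2K$. Thus $K^+=\operatorname{cl}_2K$, and by symmetry $K^-=\operatorname{cl}_1K$. ∎

The same construction describes the pure and the mixed limit together.

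**(5.4) Theorem.** *In the setting of (5.1), two functions $H$ and $K$ are the unique e/h-limits of $\{H_\nu\}$ and of $\{\hat H_\nu\}$, for some continuous $H_\nu$ with $L\le H_\nu\le U$, if and only if $K$ is l.sc.-u.sc., convex-concave, monotone relative to $(L,U)$, and*
$$H(x,y)=K(\delta_x,\delta_y).$$
*The $H_\nu$ can in addition be made to converge $\lambda\otimes\lambda'$-almost everywhere to any given continuous $G$ between $L$ and $U$.*

Necessity follows from (3.3) and (3.4). Sufficiency follows from (5.3), since now $\operatorname{cl}_1K=K=\operatorname{cl}_2K$. The last assertion follows from the last assertion of (4.3) and the Borel–Cantelli lemma. ∎

If no bounds are imposed on the payoffs, the monotonicity conditions disappear.

**(5.5) Theorem.** *Let $X$, $Y$ be as in (5.1). A real-valued l.sc.-u.sc. function $K$ on $P\times Q$ is an e/h-limit of mixed extensions of continuous functions if and only if it is convex-concave.*

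If $K$ is such a limit, then (3.1) gives
$$K=\operatorname{cl}_1K\le\operatorname{cl}_1K^+=K^-\le K .$$
So $K=K^-$ is convex in $p$, and by symmetry $K=K^+$ is concave in $q$.

Conversely, if $K$ is convex-concave, then (5.2) still holds. Repeat the construction in (5.1), using at stage $\nu$ the functions $G=0$ and $U=-L=2c$, where $c$ bounds the sup-norms of the first $\nu$ functions $u$ and $w$. Admissibility is clear.

To check (4.2), put $s=|p'|$, $t=|q'|$ and $r=s+t$. The left side of (4.2) is at most $cr$. Since $\langle w,p\rangle\le K(p,q)\le\langle u,q\rangle$, it is also at most $c(2-r)$. The right side is
$$2c(s+t-2st)\ge c\,r(2-r)\ge c\min(r,2-r).$$
So (4.3) applies, and (5.3) gives $K^\pm=K$. ∎

## 6. SADDLE POINTS

When the $H_\nu$ e/h-converge to $H$, cluster points of their pure saddle points are saddle points of $H$ [1]. Mixed saddle points can go almost anywhere.

**(6.1) Corollary.** *Let $X$, $Y$ have no isolated points, let $H$ be continuous, let $\bar p\in P$ and $\bar q\in Q$ be non-Dirac, and let $c\in R$. There are uniformly bounded continuous $H_\nu$ such that:*

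*(a) $H$ is their unique e/h-limit and their $\lambda\otimes\lambda'$-almost everywhere limit;*

*(b) $\operatorname{val}H_\nu\to c$, and every sequence of saddle points of the $\hat H_\nu$ converges to $(\bar p,\bar q)$.*

Let $d$ be the metric of $X$. For small $\varepsilon>0$, consider the compact subset of $C(X)$ formed by $0$ and the functions
$$1-\frac{d(x,\cdot)}{\langle d(x,\cdot),\bar p\rangle}\ \ (x\in X),\qquad\pm2^{-k}\big(\varphi_k-\langle\varphi_k,\bar p\rangle\big)\ \ (k\ge1),\qquad\varepsilon\big(\hat H(\bar p,\bar q)-\hat H(\delta_{(\cdot)},\bar q)\big).$$
The denominators are positive because $\bar p$ is not Dirac. Each of these functions is at most $1$ and has $\bar p$-mean zero.

Let $\gamma(p)$ be the maximum of $\langle w,p\rangle$ over this set. Then $\gamma$ is continuous and sublinear, and $\gamma(\delta_x)=1$ for all $x$. On $P$ it is nonnegative, vanishes only at $\bar p$, and satisfies
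$$\hat H(p,\bar q)\ge\hat H(\bar p,\bar q)-\gamma(p)/\varepsilon .$$
Define $\gamma'$ on $Q$ symmetrically, with the same $\varepsilon$, and put
$$K(p,q)=\hat H(p,q)+a\big(\gamma(p)-|p|\big)|q|-b\,|p|\big(\gamma'(q)-|q|\big),$$
where $a,b>1/\varepsilon$ are chosen so that $\hat H(\bar p,\bar q)-a+b=c$.

The function $K$ is continuous and convex-concave, and $K(\delta_x,\delta_y)=H(x,y)$. The point $\bar p$ is the only minimizer of $K(\cdot,\bar q)$, and $\bar q$ is the only maximizer of $K(\bar p,\cdot)$. So $(\bar p,\bar q)$ is the only saddle point, and its value is $c$.

For some constant $C$, adding $p'$ to $p$ changes $K$ by at most $C|p'||q|$, and adding $q'$ to $q$ changes it by at most $C|p||q'|$. So $K$ is monotone relative to $(-C,C)$. Now apply (5.4) with $G=H$, and then (2.5). ∎

The next result says what must replace (2.1) and (2.2) if the mixed limit is to be $\hat H$. A player may randomize near a point, but a single choice has to work against all the opponent's points at once. Isolated points are allowed here.

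**(6.2) Theorem.** *Let $H$ be continuous and the $H_\nu$ continuous and uniformly bounded. The following are equivalent:*

*(a) the $\hat H_\nu$ e/h-converge to $\hat H$;*

*(b) $\operatorname{val}(H_\nu+w+u)\to\operatorname{val}(H+w+u)$ for all $w\in C(X)$ and $u\in C(Y)$;*

*(c) all the pairs $(\delta_x,H(x,\cdot))$ and $(\delta_y,H(\cdot,y))$ are guaranteed.*

Adding a continuous function preserves e/h-convergence, so (a) implies (b) by (2.5).

Assume (b), fix $x$, and take $w=n\,d(x,\cdot)$ and $u=-H(x,\cdot)$. Playing $x$ shows that $\operatorname{val}(H+w+u)\le0$. Optimal strategies $p_\nu$ for $H_\nu+w+u$ therefore satisfy
$$\max_y\big[\hat H_\nu(p_\nu,\delta_y)-H(x,y)\big]+n\,\langle d(x,\cdot),p_\nu\rangle\le o(1).$$
The first term is at least $-C$, for a constant $C$ independent of $n$ and $\nu$. So that term is at most $o(1)$, and $\langle d(x,\cdot),p_\nu\rangle\le C/n+o(1)$. A diagonal choice with $n\to\infty$ shows that $(\delta_x,H(x,\cdot))$ is guaranteed. By symmetry we get (c).

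Assume (c). The guaranteed pairs form closed convex sets, so they include $(p,\hat H(p,\delta_{(\cdot)}))$ and $(q,\hat H(\delta_{(\cdot)},q))$ for all $p$ and $q$. Then (2.6) gives $K^\pm=\hat H$, which is (a). ∎

One cannot verify (a) by looking only at mixtures of a bounded number of points. Suppose that $X$ and $Y$ have no isolated points. For $k\ge1$ let
$$K(p,q)=-|q|\min_{x_1,\dots,x_k}\int\min_i d(x,x_i)\,dp(x).$$
This function is continuous, convex-concave and monotone relative to $(-\operatorname{diam}X,0)$, so it is a limit by (5.4). It vanishes whenever $p$ is carried by $k$ points, and yet its saddle value is negative.

## 7. e/h-CONVERGENCE AND p-CONVERGENCE

By (5.4), convergence almost everywhere to a continuous function places no restriction on the mixed limit. Convergence at every point, the p-convergence of [1, sect. 4], is different.

**(7.1) Theorem.** *Let the $H_\nu$ be continuous, uniformly bounded and p-convergent. If the $\hat H_\nu$ e/h-converge to a jointly continuous $K$, then $K=\hat H$, where $H(x,y)=K(\delta_x,\delta_y)$.*

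We use Osgood's category argument. Let $G$ be the p-limit. For $\varepsilon>0$, the closed sets
$$E_n=\{z\in X\times Y:|H_\nu(z)-H_{\nu'}(z)|\le\varepsilon\ \text{ for all }\nu,\nu'\ge n\}$$
cover $X\times Y$. By Baire's theorem the union of their interiors is dense. Let $\Omega$ be the intersection of these unions over $\varepsilon=1,\frac12,\frac13,\dots$; it is a dense $G_\delta$ set. For $z\in\Omega$ and $\varepsilon>0$, comparison with a single continuous $H_n$ shows that $|H_\nu-G(z)|\le\varepsilon$ on a fixed neighborhood of $z$ for all large $\nu$.

Let $p=\sum s_i\delta_{x_i}$ and $q=\sum t_j\delta_{y_j}$ be finitely supported, with every $(x_i,y_j)$ in $\Omega$. The preceding property and the uniform bound give
$$\hat H_\mu(p_\mu,q_\mu)\to\sum_{i,j}s_it_j\,G(x_i,y_j)\qquad\text{whenever } p_\mu\to p,\ q_\mu\to q .$$
So $K(p,q)$ equals this sum. In particular $H=G$ on $\Omega$, and hence $K(p,q)=\hat H(p,q)$.

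Coordinate projections are open maps, so the tuples $(x_1,\dots,x_k,y_1,\dots,y_l)$ with every $(x_i,y_j)\in\Omega$ form a dense $G_\delta$ subset of $X^k\times Y^l$. The pairs $(p,q)$ just considered are therefore dense in $P\times Q$. As $K$ and $\hat H$ are continuous, they coincide. ∎

The continuity of $K$ cannot be omitted. On $[0,1]^2$, for $\nu\ge4$, let
$$H_\nu(x,y)=b_\nu(y)\sin^2\nu x+b_\nu(1-y)\cos^2\nu x,\qquad b_\nu(y)=\max(0,\,1-|\nu y-1|).$$
These functions take values in $[0,1]$ and p-converge to $0$.

Given $x$ and $t\in[0,1]$, choose $x_\nu\to x$ with $\sin^2\nu x_\nu=t$. This shows that $(\delta_x,u)$ is purely guaranteed for every continuous $u\ge0$ with $u(0)\ge t$ and $u(1)\ge1-t$. Taking $t=0$ or $t=1$ in (2.7), we see that $0$ is the unique e/h-limit of the $H_\nu$.

By convexity and closedness, $(p,u)$ is guaranteed for the same functions $u$ and every $p$. Hence $K^\pm(p,q)\le\min(q\{0\},q\{1\})$. The maximizer guarantees this constant by moving the atoms of $q$ at $0$ and $1$ to $1/\nu$ and $1-1/\nu$. Thus the mixed extensions e/h-converge to
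$$K(p,q)=\min(q\{0\},q\{1\}),$$
and $\operatorname{val}H_\nu\to\frac12$. So even simultaneous e/h-convergence and p-convergence to a continuous function do not imply convergence to its value. We have not determined which discontinuous limits $K$ can occur under p-convergence.
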